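# BEYOND ROOT-N: THE ACCURACY–VARIABILITY FRONTIER OF POSTERIOR SAMPLERS FOR SMOOTH SIMULATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent diagnostic for flow matching posterior estimation asks whether the endpoints of independently trained samplers fluctuate at rate $N^{-1/2}$. It rests on a central limit theorem for a ridge estimator whose bias does not vanish. We determine how much accuracy is compatible with this rate, for arbitrary learners, on a class of simulators with a Gaussian prior and Hölder-smooth posteriors. Error is measured in $W_1$, and variability is the distance between two runs averaged over noise and observations. Both are controlled in probability. When runs may share a seed, we find the optimal variability exponent as a function of the accuracy exponent, apart from one critical value at which it jumps. Below that value, two runs can be made to coincide. Above it, under one fixed prior on simulators, the probability that a learner is accurate and has root-$N$ variability tends to zero. Without a shared seed, root-$N$ variability at every simulator of the class excludes every polynomial rate of convergence over the class. Finally, we construct a learner for which the pseudo-dataset version of the diagnostic behaves asymptotically as under its null hypothesis, although the true variability is polynomially larger.

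## 1 INTRODUCTION

Flow matching posterior estimation (FMPE) (Dax et al., 2023) turns $N$ simulations into a map from base noise and an observation to a posterior sample. Anonymous (2026), hereafter the source paper, proves that the endpoint of a ridge-regularized FMPE model has Gaussian fluctuations of order $N^{-1/2}$. It proposes to treat departures from this scaling as a warning about the training configuration. It also proposes a cheaper check that retrains the model on its own samples, and leaves the justification of that check open.

The ridge parameter in the theorem is fixed, so the estimator approaches a regularized target. This raises a question: *how accurate can a sampler be while its endpoints still fluctuate at rate $N^{-1/2}$?* Classical bias–variance inequalities do not settle it. They bound moments, and a moment can be dominated by rare jumps that twenty training runs will never show.

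We answer the question at the level of exponents, on a Hölder class of simulators with a Gaussian prior. Take a scalar parameter, a scalar observation and Lipschitz posteriors, and ask for error $N^{-r}$. For $r<1/4$, a flow matching estimator satisfies the root-$N$ central limit theorem for almost every simulator, under any given prior on simulators. For $1/4<r<1/3$, the smallest typical disagreement between two runs, averaged over noise and observations, has exponent $(1-r)/2<3/8$. This is the exponent of an ordinary series estimator, so beyond $r=1/4$ stabilization gains nothing.

We make three contributions. First, we prove a lower bound on the typical disagreement of any accurate learner, and match it with exact flow matching maps, in all dimensions and at all smoothness levels. Second, we show that root-$N$ variability at *every* simulator without a shared seed, a property of the source paper's estimator, is incompatible with any polynomial rate over the class. Third, we give a counterexample to the pseudo-dataset check.

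The lower bounds hold for all learners. The matching learners know the smoothness and solve the flow exactly. They are not trained networks.

## 2 PRELIMINARIES

This section fixes the simulators, the two losses and the exponents, and then reviews related work.

### 2.1 FLOW MATCHING POSTERIOR ESTIMATION

Fix integers $d,m\ge1$ and a smoothness $s>0$. Let $\gamma$ be the standard Gaussian density on $\mathbb R^d$ and $\gamma_0$ its minimum on $[0,1]^d$. Let $\mathcal G$ consist of the functions $g$ on $\mathbb R^{d+m}$ that vanish outside $[0,1]^{d+m}$ and satisfy
$$\|g\|_{C^s}\le1,\qquad |g|\le\gamma_0/2,\qquad \int g(\theta,x)\,d\theta=0,\qquad \int g(\theta,x)\,dx=0 .$$
The simulator $P_g$ draws $\Theta\sim\gamma$ and then $X\in[0,1]^m$ with density $1+g(\Theta,\cdot)/\gamma(\Theta)$. Thus $X$ is uniform, and the posterior is $p_g(\theta\mid x)=\gamma(\theta)+g(\theta,x)$.

With independent base noise $Z\sim\gamma$, the exact flow matching field is
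$$v_g(t,y,x)=\mathbb E[\Theta-Z\mid (1-t)Z+t\Theta=y,\ X=x].$$
Its flow from $z$ has endpoint $R_g(z,x)$, and $R_g(Z,x)$ has law $p_g(\cdot\mid x)$ (Lemma C.2). Translating the posterior by $\mu$ changes the endpoint map to $R_g+\mu$.

### 2.2 LEARNERS, ERROR AND DISAGREEMENT

A *learner* is a sequence of measurable rules that turn $N$ simulations and auxiliary randomness into a map $\hat R_N:\mathbb R^d\times[0,1]^m\to\mathbb R^d$. Two *runs* $\hat R_N,\hat R_N'$ use independent training sets. They may share auxiliary randomness, which we call a *seed*. A learner is *seedless* if its runs are independent. Deterministic learners are seedless.

A pair $(z,x)$ is a *probe*. For a random probe $(Z,X)$, define
$$\operatorname{err}(R;g)=\int W_1\big(\operatorname{Law}R(Z,x),\,p_g(\cdot\mid x)\big)\,dx,\qquad \operatorname{dis}(R,R')=\mathbb E_{Z,X}\|R(Z,X)-R'(Z,X)\| .$$
Write $\|R-R'\|_{L^2}$ for the root-mean-square version of $\operatorname{dis}$. Half its square is the probe average of the two-run endpoint variance, summed over coordinates. Note that $\operatorname{err}(R;g)\le\operatorname{dis}(R,R_g)\le\|R-R_g\|_{L^2}$. We prove lower bounds for $\operatorname{err}$ and $\operatorname{dis}$, and upper bounds in $L^2$.

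The source paper's ridge estimator is seedless and has $\operatorname{dis}(\hat R_N,\hat R_N')=O_p(N^{-1/2})$ at every $g\in\mathcal G$. This follows from its Lemma D.5 and Step 1 of the proof of its Lemma D.6, where the constant grows at most linearly in $\|z\|$.

### 2.3 EXPONENTS

Put
$$r_*=\min\Big\{\frac{s}{2s+m},\ \frac{s+1}{2s+d+m}\Big\},\qquad r_\dagger=\min\Big\{\frac{s}{2s+2m},\ \frac{s+1}{2s+2d+2m}\Big\}.$$
The first is the usual nonparametric exponent for this loss (Tang et al., 2024). For $b\in[0,1/(s+1)]$ and $0<r\le r_*$, let
$$\kappa(b)=db+\frac{m(1-b)}s,\qquad \alpha(r,b)=\frac12-r\Big(\frac{\kappa(b)}2-b\Big),$$
$$\alpha_0(r)=\min_b\alpha(r,b),\qquad \alpha_*(r)=\inf\big\{\alpha(r,b):\ 2r(1+\kappa(b)-b)>1\big\}, \tag{1}$$
with $\inf\emptyset=\infty$.

**Lemma 1.** *We have $\alpha_0(r)=\frac12-r\big(\frac1{2r_*}-1\big)\in[r,\frac12)$. The function $\alpha_*$ is infinite on $(0,r_\dagger]$. On $(r_\dagger,r_*]$ it is continuous and less than $1/2$. There it equals $\alpha_0$, unless $d-2<m/s<d-1$, in which case*
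$$\alpha_*(r)=\alpha_0(r)+\frac{m/s+2-d}{4(d-1-m/s)}\big(1-2r(1+m/s)\big)_+ .$$

### 2.4 RELATED WORK

**Endpoint variability.** Mena et al. (2025) prove central limit theorems for particular rectified-flow estimators. Wang et al. (2026) study the variability of linear diffusion models across data splits. These results, like those of the source paper, concern specified estimators.

**Bias–variance inequalities.** Low (1995) and Derumigny & Schmidt-Hieber (2023) bound the variance of any estimator with small worst-case bias. The latter also treat integrated variance and pointwise mean absolute deviation. The line $\alpha_0$ is the analogue of their trade-offs. We bound the disagreement in probability, which a moment lower bound does not do. The two notions have different answers, since $\alpha_*=\infty$ below $r_\dagger$.

**Replicability.** Impagliazzo et al. (2022) require two runs with a shared seed to agree exactly. For mean estimation this costs quadratically many samples in the dimension (Bun et al., 2023; Hopkins et al., 2024), which makes the doubled dimensions in $r_\dagger$ unsurprising. Such results do not say how far apart two unequal runs must be. Hopkins et al. (2025) study approximate replicability in PAC learning, and observe that for mean estimation agreement within twice the error is automatic. We treat distances below the error.

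**Techniques.** Correlating an estimate with the score underlies the van Trees inequality (Gill & Levit, 1995) and score attacks in privacy (Cai et al., 2023). We correlate the score with the difference of two runs and show that this correlation concentrates. We also use the ball rounding of Charikar et al. (1998), the median device of Nemirovski & Yudin (1983), and estimation over nets (Birgé, 1983). Lemma C.2 is a variant of the near-Lipschitz stability that Chewi et al. (2026) prove for the map of Kim & Milman (2012).

## 3 ENDPOINT VARIABILITY FRONTIER

We first state the frontier, and then apply it to the two forms of the diagnostic.

**Theorem 1 (Lower bound).** *There is a probability measure $\Pi$ on $\mathcal G$ with the following property. For $r_\dagger<r\le r_*$ and $\alpha>\alpha_*(r)$ there is $c>0$ such that every learner satisfies*
$$\int \mathbb P_g\big(\operatorname{err}(\hat R_N;g)\le N^{-r},\ \operatorname{dis}(\hat R_N,\hat R'_N)\le N^{-\alpha}\big)\,d\Pi(g)=O(N^{-c}).$$
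*The same holds if $\operatorname{dis}$ is replaced by the average distance at $\lceil\sqrt N\rceil$ independent random probes. In particular, for $\Pi$-almost every $g$, the probability tends to zero along $N=2^\ell$.*

**Theorem 2 (Attainment).** *Let $0<r<r_*$ with $r\ne r_\dagger$. The following learners exist and output exact flow matching maps of fitted posteriors.*

*(a) For $\alpha<\alpha_*(r)$, there is a learner with a seed such that*
$$\|\hat R_N-R_g\|_{L^2}\le N^{-r},\qquad \|\hat R_N-\hat R_N'\|_{L^2}\le N^{-\alpha} \tag{2}$$
*with probability tending to one, uniformly over $\mathcal G$. If $r<r_\dagger$, the two runs coincide with probability tending to one.*

*(b) If $r<r_\dagger$ and $\Pi'$ is any probability measure on $\mathcal G$, there is a deterministic learner with $\|\hat R_N-R_g\|_{L^2}=O_p(N^{-r})$ at every $g$ and the following property. For $\Pi'$-almost every $g$ there are nonrandom maps $\bar R_{N,g}$ such that, with probability tending to one, $\hat R_N=\bar R_{N,g}+\bar\Theta_N$. Here $\bar\Theta_N$ is the mean of the simulated parameters. Hence, at every probe,*
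$$\sqrt N\big(\hat R_N(z,x)-\bar R_{N,g}(z,x)\big)\Rightarrow\mathcal N(0,I_d).$$

The exceptional simulators in (b) cannot be removed.

**Theorem 3 (Every simulator).** *Let $0<r\le r_*$. If a seedless learner has $\operatorname{err}(\hat R_N;g)=O_p(N^{-r})$ and $\operatorname{dis}(\hat R_N,\hat R_N')=O_p(N^{-\alpha})$ at every $g\in\mathcal G$, then $\alpha\le\alpha_0(r)<1/2$. Conversely, for $r<r_*$ and $\alpha<\alpha_0(r)$, a deterministic learner satisfies (2) with probability tending to one, uniformly over $\mathcal G$.*

**Interpretation.** Among seedless learners with root-$N$ disagreement, the supremum of accuracy exponents is $0$ if both properties must hold at every simulator. It is $r_\dagger$ if they must hold $\Pi$-almost everywhere. Neither reaches $r_*$. A departure from root-$N$ scaling of the probe-averaged variability is therefore forced on sufficiently accurate learners, and need not indicate a poor configuration.

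**The role of probes.** Theorem 1 needs an average over probes. To see this, take a learner from Theorem 2(a) with accuracy exponent $r'\in(r,r_*)$. Round each endpoint by Lemma C.3, with radius $N^{-r}/2$ and a shared seed. The resulting sampler has error at most $N^{-r}$, and two runs agree exactly at a single random probe, both with probability tending to one.

**Pseudo-dataset strategy.** Algorithm 1 of the source paper builds pseudo-datasets by resampling the observed $X_i$ and drawing parameters from the fitted sampler. It refits $n$ times at each of several sizes and regresses the log endpoint variance on the log size. In its null model, the endpoints at size $M$ are independent Gaussians with variance $V/M$.

**Theorem 4 (False pass).** *Let $0<r<r_*$. There is a deterministic learner that outputs exact flow matching maps and has the following properties at every $g\in\mathcal G$.*

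*(a) With probability tending to one, $\|\hat R_N-R_g\|_{L^2}\le N^{-r}$.*

*(b) Fix $n\ge2$ and pseudo-dataset sizes $A_1N,\dots,A_LN$, where $L\ge2$ and $1\le A_1<\dots<A_L$ are fixed integers. At every probe and coordinate, the exponent fitted from the pseudo-datasets converges in law to its distribution under the null model.*

Take $r>r_\dagger$ and $\alpha_*(r)<\alpha<1/2$. By Theorem 1, for $\Pi$-almost every simulator this learner has real disagreement above $N^{-\alpha}$, with probability tending to one along $N=2^\ell$. Its pseudo-dataset test nevertheless rejects only at the null rate.

## 4 THEORY

This section explains the mechanism. Complete proofs of the theorems are in the appendices.

### 4.1 THE GAUSSIAN MODEL

The jump is already present when one estimates a Gaussian mean. Two copies of the raw observation differ by about $\sigma\sqrt{2k}$. When $\varepsilon\ll\sigma k$, no accurate estimator improves even the constant.

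**Proposition 1.** *Let $f,f'$ be two runs of an estimator of $\theta\in\mathbb R^k$, based on independent observations $Y,Y'\sim\mathcal N(\theta,\sigma^2I_k)$ and possibly a shared seed. Let $k\to\infty$. If $\varepsilon/(\sigma k)\to0$, then for every $\eta>0$,*
$$\inf_\theta\mathbb P_\theta\big(\|f-\theta\|\le\varepsilon,\ \|f'-\theta\|\le\varepsilon,\ \|f-f'\|\le(1-\eta)\sigma\sqrt{2k}\big)\to0 .$$
*If $\varepsilon/(\sigma k)\to\infty$, some estimator has $\|f-\theta\|\le\varepsilon$ and $f=f'$ with probability tending to one, uniformly in $\theta$.*

*Proof.* Write $Y=\theta+\sigma\xi$ and $Y'=\theta+\sigma\xi'$. Draw $\theta$ uniformly from a cube so large that $(\xi,Y)$ is within $1/k$ in total variation of $(\xi,\theta)$. We have
$$\langle\xi,f-f'\rangle=\sigma\|\xi\|^2+\langle\xi,f-Y\rangle+\langle\xi,\theta-f'\rangle .$$
The vector $\theta-f'$ is independent of $\xi$. So is $f-Y$, up to the total variation error. Outside probability $2e^{-t^2/2}+1/k$, the last two terms therefore sum to at least $-t(\|f-Y\|+\|\theta-f'\|)$.

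Add the symmetric inequality for $\xi'$. When both runs are accurate, this gives
$$\|\xi-\xi'\|\,\|f-f'\|\ge\sigma(\|\xi\|^2+\|\xi'\|^2)-t\big(4\varepsilon+\sigma\|\xi\|+\sigma\|\xi'\|\big).$$
Let $t\to\infty$ slowly. The right side is $2\sigma k(1+o_p(1))$, while $\|\xi-\xi'\|=\sqrt{2k}(1+o_p(1))$. This proves the first claim. For the second, round $Y$ by Lemma C.3 with radius $\varepsilon/2$. □

### 4.2 FROM THE GAUSSIAN MODEL TO ENDPOINTS

To reach error $\varepsilon=N^{-r}$ at parameter frequency $J=\varepsilon^{-b}$, a learner must resolve observation frequencies up to $(J\varepsilon)^{-1/s}$. This involves $k=\varepsilon^{-\kappa(b)}$ coefficients, each with noise $\sigma=N^{-1/2}/J$ in transport distance.

As in Proposition 1, the block can be made reproducible when $\sigma k\ll\varepsilon$. When $\sigma k\gg\varepsilon$, it contributes its full noise $\sigma\sqrt k=N^{-\alpha(r,b)}$. The constraint in (1) selects the blocks of the second kind.

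Appendix B proves the lower bound with the likelihood score in place of $\xi$. Appendix C rounds the blocks of the first kind and passes the estimate through the flow.

Theorem 4 uses a learner that selects from a net of posteriors. A fitted posterior is itself a point of the net, so retraining on its samples recovers it exactly. A typical true posterior has no such protection.

## 5 EXAMPLES

The table evaluates the frontier for $\mathcal G$ at the dimensions of two of the source paper's simulators. It makes no claim about those simulators themselves.

| $(d,m,s)$ | $r_\dagger$ | $r_*$ | $\alpha_*$ just above $r_\dagger$ | $\alpha_*(r_*)$ |
|---|---|---|---|---|
| $(1,1,1)$ | $1/4$ | $1/3$ | $3/8$ | $1/3$ |
| $(1,1,2)$ | $1/3$ | $2/5$ | $5/12$ | $2/5$ |
| $(7,218,2)$ | $1/220$ | $1/111$ | $111/440$ | $1/111$ |

In the last row, root-$N$ variability costs about half of the accuracy exponent. The slightest improvement beyond that lowers the variability exponent to about $1/4$.

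## 6 CONCLUSION

On the class $\mathcal G$, the accuracy compatible with root-$N$ endpoint variability has a sharp limit, and the optimal variability exponent jumps at that limit. Pseudo-datasets can miss the resulting departure entirely.

The results concern exponents, and we leave the critical value $r=r_\dagger$ undecided. The lower bounds apply to probe-averaged distances. They do not predict the outcome of a regression at one probe over one finite range of sizes. Whether trained networks approach the frontier remains open.

## A SETUP AND NOTATION

The $C^s$ norm bounds the derivatives up to order $\lceil s\rceil-1$, and the Hölder seminorms of the top derivatives with exponent $s-\lceil s\rceil+1$. The class $\mathcal G$ is convex, and it is compact in the supremum norm by the Arzelà–Ascoli theorem. Constants $C,c>0$ may change from line to line. They do not depend on $N$, on $g$ or on the frequencies.

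*Proof of Lemma 1.* The functions
$$\kappa(b)-2b=\tfrac ms+\big(d-2-\tfrac ms\big)b,\qquad \kappa(b)-b=\tfrac ms+\big(d-1-\tfrac ms\big)b$$
are affine. Evaluating them at the two ends of the interval gives
$$\max_b\,(2+\kappa-2b)=1/r_*,\qquad \max_b\,2(1+\kappa-b)=1/r_\dagger .$$
This yields the formula for $\alpha_0$, and shows that the set in (1) is nonempty exactly when $r>r_\dagger$.

If $m/s\ge d-1$ or $m/s\le d-2$, one end of the interval maximizes both functions, so $\alpha_*=\alpha_0$. Otherwise the first function decreases and the second increases. The infimum is then the value at $b=\big(\frac1{2r}-1-\frac ms\big)_+/(d-1-\frac ms)$, which gives the stated formula. In this case $d\ge2$, so $\kappa-2b\ge(d+m-2)/(s+1)>0$ and $\alpha_*<1/2$. □

## B LOWER BOUNDS

### B.1 ONE SCALE

Fix a nonzero $\psi\in C_c^\infty((0,1)^{d+m})$ with $|\psi|\le1$ whose integrals in $\theta$ and in $x$ both vanish. For integers $J\le K$, divide the unit cube into $k=J^dK^m$ cells, with sides $1/J$ in $\theta$ and $1/K$ in $x$. Let $\psi_j$ be the rescaled copy of $\psi$ in cell $j$. Then $\int\psi_j^2=\|\psi\|_2^2/k$, and
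$$\Big\|\sum_j u_j\psi_j\Big\|_{C^s}\le CK^s\qquad\text{for }u\in[-1,1]^k. \tag{3}$$

**Proposition B.1.** *Suppose that $k\le N$, $0<a\le1$, and $g_u=g_0+a\sum_ju_j\psi_j\in\mathcal G$ for all $u\in[-1,1]^k$. Draw the $u_j$ independently with density $\cos^2(\pi u/2)$, and run any learner twice on $P_{g_u}$. Let $\Omega$ be the event that*
$$\operatorname{err}(\hat R_N;g_u)\le\varepsilon\quad\text{and}\quad \mathbb E_{Z,X}\min\{1,J\|\hat R_N-\hat R_N'\|\}<c_1\frac{\sqrt{k/N}}{\log N}.$$
*There are $c_1,c,C>0$, depending only on $d,m,\psi$, such that:*

*(i) $\mathbb P(\Omega)\le C\big(Na^2/k^2+1/k+J\varepsilon/a\big)$;*

*(ii) if $J\varepsilon/a\le c$ and $N\ge C$, then $\mathbb P(\Omega^c)\ge c/N$.*

*Proof.* **Step 1: coefficients of a sampler.** Let $f_j$ be
$$\frac{\mathbb E_{Z,X}\psi_j(\hat R_N(Z,X),X)-\int\psi_j\,dP_{g_0}}{a\int\psi_j^2},$$
clipped to $[-1,1]$. Define $f_j'$ in the same way from the second run. For an exact posterior sampler this ratio is $u_j$.

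Each point lies in the support of at most one $\psi_j$, so
$$\sum_j|\psi_j(\theta,x)-\psi_j(\theta',x)|\le C\min\{1,J\|\theta-\theta'\|\}.$$
Integrate this against a coupling for each $x$. On $\Omega$ we obtain
$$\|f-u\|_1\le\eta k\ \text{ with }\eta=CJ\varepsilon/a,\qquad \|f-f'\|_1\le\frac{Cc_1k}{a}\frac{\sqrt{k/N}}{\log N}. \tag{4}$$

**Step 2: scores.** Let $W_i=(\Theta_i,X_i)$ be the first training set, and let $p_u=\gamma+g_u$. Put
$$S_j=\sum_{i=1}^N\frac{a\psi_j(W_i)}{p_u(W_i)},\qquad \Lambda_j=-\pi\tan(\pi u_j/2).$$
These are the derivatives in $u_j$ of the log likelihood and the log prior. We have $\mathbb E\Lambda_j^2=\pi^2$.

Given $u$, the $S_j$ are centred because $\int\psi_j=0$. They are orthogonal because the supports are disjoint. Their variances are at most $F=2Na^2/(\gamma_0k)$, and their summands are bounded by $2a/\gamma_0$. Bernstein's inequality and $k\le N$ give
$$\|S\|_\infty\le Ca\sqrt{N/k}\,\log N$$
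outside probability $2N^{-2}$. Let $\Omega'$ be the part of $\Omega$ where this bound holds. By (4), if $c_1$ is small then
$$\langle S,f-f'\rangle<k/4\quad\text{on }\Omega'. \tag{5}$$

**Step 3: the correlation is about $k$.** Write
$$\langle S,f-f'\rangle=\underbrace{\langle S+\Lambda,f-u\rangle}_{T_1}+\underbrace{\langle S,u-f'\rangle}_{T_2}-\underbrace{\langle\Lambda,f-u\rangle}_{T_3}.$$

Condition on the first training set and the auxiliary randomness, which fixes $f$. The likelihood factorizes over cells, so the $u_j$ are conditionally independent. The conditional density $\varpi_j$ of $u_j$ is $C^1$, vanishes at $\pm1$, and has logarithmic derivative $S_j+\Lambda_j$. That derivative depends on $u$ only through $u_j$.

Thus $T_1$ is a sum of conditionally independent terms, each with conditional mean
$$\int_{-1}^1\varpi_j'(t)(f_j-t)\,dt=1 .$$
Since $|f_j-u_j|\le2$, it follows that $\mathbb ET_1=k$ and $\operatorname{Var}T_1\le4k(F+\pi^2)$.

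Given $(u,f')$, the first training set still has law $P_{g_u}^{\otimes N}$. Hence $\mathbb ET_2=0$ and $\mathbb ET_2^2\le4kF$. Finally,
$$|T_3|\le\|\Lambda\|_2\,(2\|f-u\|_1)^{1/2}.$$

**Step 4: proof of (i).** By (5), on $\Omega'$ at least one of $|T_1-k|$, $|T_2|$ and $|T_3|$ exceeds $k/4$. In the last case, (4) forces $\|\Lambda\|_2^2>k/(32\eta)$. The inequalities of Chebyshev and Markov give
$$\mathbb P(\Omega)\le 64(2F+\pi^2)/k+32\pi^2\eta+2N^{-2}.$$

**Step 5: proof of (ii).** Suppose that $\mathbb P(\Omega^c)<c/N$. Then $\mathbb E\|f-u\|_1\le(\eta+2c/N)k$. For small $c$, Cauchy–Schwarz gives $\mathbb E|T_3|\le k/2$, and so $\mathbb E\langle S,f-f'\rangle\ge k/2$.

On the other hand, (5) and $\|f-f'\|_2\le2\sqrt k$ give
$$\mathbb E\langle S,f-f'\rangle\le k/4+2k\sqrt{F\,\mathbb P(\Omega'^c)} .$$
Since $F\le CN$ and $\mathbb P(\Omega'^c)\le c/N+2N^{-2}$, this is less than $k/2$ for small $c$ and large $N$. This is a contradiction. □

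### B.2 PROOF OF THEOREM 1

Let $\Pi$ be the law of
$$g=\sum_{J\le K}a_K\sum_ju_j^{J,K}\psi_j^{J,K},\qquad a_K=c_0K^{-s}(\log_22K)^{-3}.$$
Here $J$ and $K$ range over powers of two, and all coefficients are independent with density $\cos^2(\pi u/2)$. By (3) and $\sum_{i\ge0}(i+1)^{-2}<\infty$, a small $c_0$ puts $g$ in $\mathcal G$ for all values of the coefficients.

By the definition of $\alpha_*$, there are $b$ and $r'<r$ with
$$2r'(1+\kappa(b)-b)>1,\qquad \alpha(r',b)<\alpha .$$
Let $J$ and $K$ be the largest powers of two not exceeding $N^{r'b}$ and $N^{r'(1-b)/s}$. Then $J\le K$ and $k\asymp N^{r'\kappa(b)}$. Also $k\le N$, because $r'\kappa\le r_*(2+\kappa-2b)\le1$.

Condition on the coefficients at all other pairs of frequencies. Apply Proposition B.1(i) with $a=a_K$ and $\varepsilon=N^{-r}$. Up to logarithmic factors, its three terms are
$$N^{1-2r'(1+\kappa-b)},\qquad N^{-r'\kappa},\qquad N^{r'-r}.$$
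All are negative powers of $N$.

Put $y=c_1\sqrt{k/N}/\log N$. Outside $\Omega$, an accurate first run satisfies
$$\operatorname{dis}(\hat R_N,\hat R_N')\ge y/J\ge cN^{-\alpha(r',b)}/\log N .$$
This exceeds $2N^{-\alpha}$ for large $N$, which proves the first claim.

In that case the variable $\min\{1,J\|\hat R_N-\hat R_N'\|\}$, evaluated at a random probe, lies in $[0,1]$ and has mean at least $y$. By Chebyshev's inequality, its average over $\lceil\sqrt N\rceil$ probes is at least $y/2$ outside probability $4/(\sqrt N y)\le C\log N/\sqrt k$. This proves the second claim. The last claim follows because $N^{-c}$ is summable along powers of two. □

### B.3 PROOF OF THE LOWER BOUND IN THEOREM 3

Suppose that $\alpha>\alpha_0(r)$, so that also $\alpha>r$.

**Step 1: uniformity on a neighbourhood.** For an integer $L$, let $\mathcal G_L$ be the set of $g$ such that, for all $N\ge L$,
$$\mathbb P_g(\operatorname{err}>LN^{-r})\le0.1,\qquad \mathbb P_g(\operatorname{dis}>LN^{-\alpha})\le0.1 .$$
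These sets cover $\mathcal G$. They are closed in the supremum norm, because $P_g^{\otimes N}$ is continuous in total variation and $\operatorname{err}(R;g)$ is Lipschitz in $g$, uniformly in $R$.

By Baire's theorem, some $\mathcal G_L$ has an interior point $g_*$ relative to $\mathcal G$. By convexity, $\mathcal G_L$ contains $(1-\beta)g_*+\beta\mathcal G$ for some $\beta>0$.

**Step 2: amplification.** Let $g\in\mathcal G_L$. Since runs are independent, conditioning on one of them gives a fixed map $\bar R$ with $\mathbb P_g(\operatorname{dis}(\hat R_N,\bar R)\le LN^{-\alpha})\ge0.9$. Call a run *good* if this inequality holds and its error is at most $LN^{-r}$. A run is good with probability at least $0.8$.

Define a new learner on $N'=\ell N$ simulations, where $\ell=\lceil12\log N\rceil$. It makes $\ell$ independent runs and returns the first one that is within $2LN^{-\alpha}$ of more than half of them. If there is none, it returns the first run.

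By Hoeffding's inequality, most runs are good outside probability $N^{-2}$. The returned run is then within $2LN^{-\alpha}$ of a good one. So it has error at most $3LN^{-r}$ and lies within $3LN^{-\alpha}$ of $\bar R$. Two runs of the new learner are therefore accurate and within $6LN^{-\alpha}$ of each other, outside probability $2N^{-2}$.

**Step 3: contradiction.** Choose $b$ and $r'<r$ with $\alpha(r',b)<\alpha$, and take $J,K$ as in Section B.2. Apply Proposition B.1 to the new learner with
$$g_0=(1-\beta)g_*,\qquad a=\beta c_0K^{-s},\qquad \varepsilon=3LN^{-r}.$$
For small $c_0$, all $g_u$ lie in $\mathcal G_L$. We have $J\varepsilon/a\to0$, and $6LJN^{-\alpha}<c_1\sqrt{k/N'}/\log N'$ for large $N$. Step 2 gives $\mathbb P(\Omega^c)\le2N^{-2}$, whereas part (ii) gives $\mathbb P(\Omega^c)\ge c/N'$. □

## C UPPER BOUNDS

### C.1 A SERIES ESTIMATOR

Let $e_n$, for $n=(n_\theta,n_x)\in\mathbb Z^d\times\mathbb Z^m$, be the real orthonormal trigonometric basis of $[-1,2]^{d+m}$. Write $|\cdot|$ for the maximum norm of an index. The coefficients $g_n$ of $g\in\mathcal G$ vanish when $n_\theta=0$. Define a Hilbert norm on such sequences by
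$$\|g\|_-^2=\sum_{n_\theta\ne0}g_n^2/|n_\theta|^2 .$$
The class $\mathcal G$ is compact and convex in this norm, so the projection onto it is nonexpansive.

We use Jackson's theorem: a periodic function of bounded $C^s$ norm is within $CL^{-s}$, uniformly, of a trigonometric polynomial of degree at most $L$ in each variable. In particular, $\sum_{|n|>L}g_n^2\le CL^{-2s}$.

Let $\varepsilon=N^{-r'}$ with $0<r'\le r_*$. For each power of two $J=\varepsilon^{-b}\le\varepsilon^{-1/(s+1)}$, put $K_J=(J\varepsilon)^{-1/s}$ and
$$\mathcal I_J=\{n:\ J\le|n_\theta|<2J,\ |n_x|\le K_J\}.$$
There are $O(\log N)$ blocks. Each has at most $Ck_J$ elements, where $k_J=J^dK_J^m=\varepsilon^{-\kappa(b)}$.

Fix a smooth cutoff $\chi(\theta)$ that equals one on $[0,1]^d$ and is supported in $(-1,2)^d$. For $n$ in one of the blocks, set
$$\tilde g_n=\frac1N\sum_{i=1}^N\chi(\Theta_i)e_n(\Theta_i,X_i)-\int\chi e_n\,dP_0 .$$
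Set $\tilde g_n=0$ otherwise. A subscript $J$ denotes restriction to $\mathcal I_J$.

**Lemma C.1.** *Let $\delta_J=\sqrt{k_J/N}/J=N^{-\alpha(r',b)}$, so that $\delta_J\le N^{-\alpha_0(r')}\le\varepsilon$. Then*
$$\mathbb E\tilde g_J=g_J,\qquad \mathbb E\|\tilde g_J-g_J\|_-^2\le C\delta_J^2,\qquad \Big\|g-\sum_Jg_J\Big\|_-\le C\varepsilon\sqrt{\log N}.$$

*Proof.* Each $\tilde g_n$ in a block is unbiased, and has variance at most $C/N$ because $\chi e_n$ is bounded. The omitted coefficients with $J\le|n_\theta|<2J$ contribute at most $CJ^{-2}K_J^{-2s}=C\varepsilon^2$ to the squared norm. Those beyond the last level have $|n_\theta|>\varepsilon^{-1/(s+1)}$, and contribute at most $C\varepsilon^2$ in total. □

### C.2 THE ENDPOINT STEP

**Lemma C.2.** *For $g\in\mathcal G$, the map $R_g(\cdot,x)$ is well defined and transports $\gamma$ to $p_g(\cdot\mid x)$. For $g,g'\in\mathcal G$ and $N\ge2$,*
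$$\|R_g-R_{g'}\|_{L^2}\le C\big(\log N\,\|g-g'\|_-+N^{-1}\big).$$

*Proof.* Fix $x$ and let $\rho=1+g(\cdot,x)/\gamma$. This function takes values in $[1/2,3/2]$ and is uniformly Hölder with exponent $s_0=\min\{s,1\}$.

**Step 1: change of variables.** Divide the state by $\sigma_t=(t^2+(1-t)^2)^{1/2}$ and use the time $q=t/\sigma_t$. This leaves the initial point and the endpoint unchanged. The interpolant becomes $q\Theta+\tau Z$, where $\tau=\sqrt{1-q^2}$. Define
$$M_qh(y)=\mathbb E\,h(qy+\tau Z),\qquad G_qh(y)=\tau^{-1}\mathbb E[Zh(qy+\tau Z)],$$
so that $\nabla M_qh=qG_qh$. The interpolant has density $\gamma M_q\rho$, and its velocity is
$$w_q(y)=\tau^{-2}\big(\mathbb E[\Theta\mid q\Theta+\tau Z=y]-qy\big)=G_q\rho(y)/M_q\rho(y).$$

We have $\nabla G_q\rho=q\tau^{-2}\mathbb E[(ZZ^\top-I_d)\rho(qy+\tau Z)]$. Subtracting $\rho(qy)$ inside the expectations gives $\|G_q\rho\|\le C\tau^{s_0-1}$ and $\|\nabla G_q\rho\|\le C\tau^{s_0-2}$.

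The Lipschitz constant of $w_q$ is thus at most $C\tau^{s_0-2}$, which is integrable over $q\in[0,1]$. The flow exists and is unique. By the continuity equation, it transports $\gamma$ to $\gamma M_q\rho\le\frac32\gamma$.

**Step 2: comparison.** Define $\rho'$ and $w'$ from $g'$, and let $h=\rho-\rho'$. Then
$$w_q-w_q'=\frac{G_qh}{M_q\rho'}-\frac{G_q\rho\;M_qh}{M_q\rho\,M_q\rho'} .$$
Gronwall's inequality, Minkowski's inequality and the density bound give
$$\|R_g(\cdot,x)-R_{g'}(\cdot,x)\|_{L^2(\gamma)}\le C\int_0^1\big(\|G_qh\|_{L^2(\gamma)}+\tau^{-1}\|M_qh\|_{L^2(\gamma)}\big)\,dq .$$

Decompose $h=\sum_{i\ge1}h_i$ into Hermite components by degree, and let $H(x)^2=\sum_i\|h_i\|^2/i$. Then
$$\|M_qh\|^2=\sum_i q^{2i}\|h_i\|^2,\qquad \|G_qh\|^2=\sum_i iq^{2i-2}\|h_i\|^2 .$$
Since $iq^{i-1}\le1/(1-q)$, the integrand is at most $2H(x)/(1-q)$. It is also at most $C/\tau$, because $|h|\le1$. Splitting the integral at $q=1-N^{-2}$ bounds it by $C(H(x)\log N+1/N)$.

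**Step 3: comparison of norms.** By duality, $H(x)$ is the supremum of $\int(g-g')\varphi\,d\theta$ over polynomials $\varphi$ with $\int\varphi\gamma=0$ and $\|\nabla\varphi\|_{L^2(\gamma)}\le1$. We may replace $\varphi$ by $\chi\varphi$ in this integral. The function $\chi\varphi$ extends periodically, and $\|\nabla(\chi\varphi)\|_{L^2(d\theta)}\le C$ by the Gaussian Poincaré inequality. Cauchy–Schwarz in $n_\theta$ and Parseval's identity in $x$ give $\int H(x)^2dx\le C\|g-g'\|_-^2$. □

### C.3 ROUNDING

**Lemma C.3.** *For $\Delta>0$ there is a random map $T:\mathbb R^k\to\mathbb R^k$ with $\|T(y)-y\|\le\Delta$ and*
$$\mathbb P(T(y)\ne T(y'))\le2\sqrt k\,\|y-y'\|/\Delta .$$

*Proof.* Let points arrive in $\mathbb R^k$ according to a homogeneous space–time Poisson process. Let $T(y)$ be the first point to arrive in the ball $B(y,\Delta)$. The two values agree if the first arrival in the union of the two balls lies in their intersection. The symmetric difference has volume at most $2\|y-y'\|\omega_{k-1}\Delta^{k-1}$, where $\omega_k$ is the volume of the unit ball. Finally, $\omega_{k-1}\le\sqrt k\,\omega_k$. □

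### C.4 PROOFS OF THEOREM 2 AND THE CONVERSE IN THEOREM 3

**Part (a).** Choose $r<r''<r'<r_*$. If $r<r_\dagger$, take $r'<r_\dagger$. Otherwise use the continuity in Lemma 1 to arrange that $\alpha_*(r')>\alpha$. Form $\tilde g$ with $\varepsilon=N^{-r'}$, and let $\Delta=N^{-r''}$.

Round block $J$ if $\sqrt{k_J}\,\delta_J\le\varepsilon$, which is equivalent to $2r'(1+\kappa(b)-b)\le1$. For this, use a map $T_J$ from Lemma C.3 in the norm $\|\cdot\|_-$, drawn from the seed. Leave the other blocks unchanged. Project the result onto $\mathcal G$ to obtain $\hat g$, and output $R_{\hat g}$.

For every value of the seed, Lemma C.1 gives $\mathbb E\|\hat g-g\|_-\le C\Delta\log N$. Lemma C.2 and Markov's inequality yield the first bound in (2).

By Lemmas C.1 and C.3, outside probability $C(\varepsilon/\Delta)\log N$ we have $T_J(\tilde g_J)=T_J(g_J)$ for every rounded block in both runs. On that event,
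$$\|\hat g-\hat g'\|_-\le\sum_{J\text{ not rounded}}\|\tilde g_J-\tilde g_J'\|_- .$$
If $r<r_\dagger$, the sum is empty and the runs coincide. Otherwise its expectation is at most $CN^{-\alpha_*(r')}\log N$, by (1). Lemma C.2 and Markov's inequality yield the second bound in (2).

**Part (b).** Apply the learner of part (a) to the first $2^{\lfloor\log_2N\rfloor}$ simulations, using one seed for each power of two. All blocks are rounded. So $\hat g$ equals the projection $\bar g$ of $\sum_JT_J(g_J)$ outside probability $O(N^{-c})$, averaged over the seed.

Sum these probabilities over powers of two and integrate over $\Pi'$. By Fubini's theorem, there is a fixed sequence of seeds for which $\mathbb P_g(\hat g\ne\bar g)\to0$ for $\Pi'$-almost every $g$. Fix that sequence, output $R_{\hat g}+\bar\Theta_N$, and put $\bar R_{N,g}=R_{\bar g}$.

The accuracy bound held for every seed, and the shift adds only $O_p(N^{-1/2})$. The limit law follows because $\sqrt N\,\bar\Theta_N\sim\mathcal N(0,I_d)$.

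**Converse in Theorem 3.** Choose $r'\in(r,r_*)$ with $\alpha_0(r')>\alpha$, and round no block. Then $\mathbb E\|\hat g-g\|_-\le CN^{-r'}\log N$ and $\mathbb E\|\hat g-\hat g'\|_-\le CN^{-\alpha_0(r')}\log N$. Apply Lemma C.2 and Markov's inequality. □

## D PSEUDO-DATASETS

*Proof of Theorem 4.* Choose $r'\in(r,r_*)$ and let $\Delta_N=N^{-r'}$. Take nested sets $\mathcal N_1\subset\mathcal N_2\subset\cdots\subset\mathcal G$, where $\mathcal N_N$ is a maximal $\Delta_N$-separated set in $\|\cdot\|_-$. These sets are finite by compactness.

Form $\tilde g$ with $\varepsilon=N^{-r_*}$, and let $\hat g$ be a nearest point of $\mathcal N_N$, with a fixed rule for ties. Output $R_{\hat g}+\bar\Theta_N$. Since $\|\hat g-g\|_-\le\Delta_N+2\|\tilde g-g\|_-$, Lemmas C.1 and C.2 give part (a).

For part (b), let $\nu$ be the empirical law of the real observations and let $\mu=\bar\Theta_N$. Pseudo-data have the law $\tilde P$ under which $X\sim\nu$ and $\Theta-\mu\sim p_{\hat g}(\cdot\mid X)$. Consider one pseudo-dataset of size $M=A_lN$. Write $\varepsilon=M^{-r_*}$ and $K=\varepsilon^{-1/s}$, and let $\tilde g^{\rm ps}$ be its series estimate. We claim that
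$$\|\tilde g^{\rm ps}-\hat g\|_-=O_p\big(\varepsilon(\log N)^m\big). \tag{6}$$

**Step 1: reduction.** The variance bound in Lemma C.1 uses only boundedness, so it holds under $\tilde P$. The truncation bound holds for $\hat g\in\mathcal G$. It remains to compare the means of the series estimate under $\tilde P$ and $P_{\hat g}$.

By duality, the distance between these means is the supremum of $\int\chi\varphi\,d(\tilde P-P_{\hat g})$ over $\varphi=\sum\varphi_ne_n$, with indices in the blocks and $\sum|n_\theta|^2\varphi_n^2\le1$. Each such $\varphi$ has degree at most $K$ in $x$, and $\|\varphi\|_2+\|\nabla_\theta\varphi\|_2\le C$. The bounds below are uniform in $\varphi$ and $\hat g$, so the dependence of $\hat g$ on $\nu$ is harmless.

**Step 2: two bounds for $\nu$.** Let $\nu_0$ be the uniform law on $[0,1]^m$. Let $U$ be the norm of $\nu-\nu_0$ as a functional on trigonometric polynomials of degree at most $2K$, equipped with the $L^2$ norm. Then $\mathbb EU^2\le CK^m/N\le C\varepsilon^2$, where the last step is the bound $\delta_1\le\varepsilon$ at size $M$.

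Let $D$ be the Dirichlet kernel of degree $\lfloor K\rfloor$ and let $V=\||D|*\nu\|_2$. A polynomial $t$ of degree at most $K$ satisfies $|t|\le|D|*|t|$, so $\int|t|\,d\nu\le V\|t\|_2$. Moreover,
$$\mathbb EV^2\le\|D\|_1^2+\|D\|_2^2/N\le C(\log N)^{2m}.$$

**Step 3: removing the shift and the resampling.** The posterior densities are uniformly bounded. Removing the shift $\mu$ therefore changes $\int\chi\varphi\,d\tilde P$ by at most
$$C\|\mu\|\iint\|\nabla_\theta(\chi\varphi)\|\,d\theta\,d\nu\le C\|\mu\|V .$$

For each $\theta$, Jackson's theorem writes $p_{\hat g}(\theta\mid\cdot)$ as a bounded trigonometric polynomial of degree at most $K$, plus a remainder bounded by $CK^{-s}=C\varepsilon$. Hence
$$\Big|\int\varphi(\theta,x)\,p_{\hat g}(\theta\mid x)\,d(\nu-\nu_0)(x)\Big|\le C\big(U+\varepsilon(V+1)\big)\|\varphi(\theta,\cdot)\|_2 .$$
Integrate against $\chi(\theta)\,d\theta$. Since $\|\mu\|=O_p(N^{-1/2})$, this proves (6).

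**Step 4: the test.** The bound in (6) is $o_p(\Delta_M)$, and $\hat g\in\mathcal N_N\subset\mathcal N_M$. With probability tending to one, each of the finitely many refits therefore selects $\hat g$ itself. Its endpoint map is then $R_{\hat g}$ plus the mean of its pseudo-parameters.

Given the real data, these means are independent. Under $\tilde P$, the density of $\Theta-\mu$ lies between $\gamma/2$ and $3\gamma/2$. Each coordinate thus has a variance $V_N\in[1/2,3/2]$, common to all sizes, and a bounded centred third moment.

By the Berry–Esseen theorem, the standardized means converge jointly to independent standard Gaussians. The rescaled sample variances $MS_M^2/V_N$ at the $L$ sizes therefore converge to independent $\chi^2_{n-1}/(n-1)$ variables. The regression slope does not depend on $V_N$, so it converges in law to the slope under the null model. □
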